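# Zero-Error Quantized Averaging over Digraphs: Spanning Trees Are Optimal up to a Tight $\log\log N$ Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In every global round of the decentralized learning method Q-pFedMe, $N$ nodes compute, without error, the rounded average of $n$-dimensional vectors with $Q$-bit entries. We ask how few bits this step can use on a given strongly connected digraph. The natural benchmark adds the vectors along the best spanning tree and broadcasts the result. We prove that no zero-error protocol beats this benchmark by more than a factor $\mathcal O(\log(2+(\log N)/Q))$, on any digraph and in any dimension. The bound concerns total expected bits on a worst-case input. It allows shared randomness, coding and unlimited interaction, provided that timing is not a free signal. We also show that the factor is tight. For all $N$ and $Q$ and all $n\ge N^2$, there is a bounded-degree digraph on which a deterministic coded protocol uses $\mathcal O(nNQ)$ bits, while every tree loses the full factor. For constant $Q$, the largest possible gain over trees is therefore $\Theta(\log\log N)$.

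## 1 Introduction

Q-pFedMe (Anonymous, 2027) trains personalized models over a directed network. After their local updates, the nodes quantize their models at level $\Delta$ and call a subroutine, DQuFTA, that gives each of them the same rounded average. The subroutine has a random running time, but its answer is always correct. That paper bounds the communication by $\mathcal O(\log(1/\Delta)/\Delta)$ and lists cumulative traffic as a limitation. Any protocol with the same output can replace DQuFTA without changing the iterates, so it is natural to ask for the cheapest one.

One candidate sends partial sums up a spanning tree. A node whose subtree has $t$ nodes sends about $Q+\log t$ bits per coordinate. Depending on the digraph, the total ranges from order $nNQ$ to order $nN(Q+\log N)$. Other protocols can split digits among routes, use feedback, or mix unrelated messages on a link.

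The closest earlier work is Kowshik & Kumar (2011). They determine the zero-error cost of sum-threshold functions on trees. For general undirected graphs they give a cut-set bound and a tree scheme, and they show that the scheme is within a factor two of optimal on complete graphs. General techniques for undirected networks (Chattopadhyay et al., 2014) lose logarithmic factors, which is the entire range in question here. To our knowledge, no sublogarithmic comparison with trees was known for arbitrary digraphs.

**Main Contributions.**

- **Lower Bound on Every Digraph.** The best tree is within a factor $\mathcal O(\log(2+(\log N)/Q))$ of every zero-error protocol (Theorem 1).
- **Matching Construction.** For $n\ge N^2$, a coded protocol gains this factor over every tree on explicit bounded-degree digraphs (Algorithm 1 and Theorem 2).
- **Consequences for Q-pFedMe.** We obtain the optimal order of the cost of one coordination call on the two topologies of its CIFAR-100 experiments (Corollary 1).

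## 2 Notations and Preliminaries

Logarithms and entropies are in base two. All implied constants are absolute.

**Network Notations.** The network $\mathcal G=(\mathcal V,\mathcal E)$ has $N\ge2$ nodes. For $U\subseteq\mathcal V$, let $\partial U$ be the set of links leaving $U$. The out-ball $\mathcal B(v,\rho)$ consists of the nodes reachable from $v$ in at most $\rho$ steps.

An *in-tree* is a tree directed toward its root. In a spanning in-tree $T$ with root $o$, let $T_v$ be the subtree of $v$, including $v$. The *load* of the tree link leaving $v$ is $|T_v|$. Define
$$\Phi(\mathcal G)=\min_{T}\sum_{v\ne o}\log(1+|T_v|),$$
where the minimum ranges over all roots and all spanning in-trees.

## 3 Problem Formulation of Exact Quantized Coordination

Node $v$ holds $y_v\in\{-K,\dots,K\}^n$, where $K\ge1$ and $Q=\lceil\log(2K+1)\rceil\ge2$. Every node must output
$$q=\Big\lfloor\frac1N\sum_{v}y_v\Big\rfloor, \tag{1}$$
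with the floor taken coordinatewise. In Q-pFedMe, $y_v$ is the quantized local model in units of $\Delta$, and DQuFTA returns $\Delta q$.

Protocols run in synchronous steps. Nodes know $\mathcal G$ and share a random string $\omega$ that is independent of the inputs. A node's messages and output are functions of its input, of $\omega$, and of what it has received. The *record* $X_e$ of link $e$ is the sequence of possibly empty binary strings sent on it.

**Operational Assumptions.**

**Assumption 1.** *The digraph is static and strongly connected.*

**Assumption 2.** *For every input, with probability one, the protocol halts and all nodes output (1).*

**Assumption 3.** *For fixed $\omega$, the concatenated bits on a link determine its record, and the possible concatenations form a prefix-free set.*

Assumption 3 excludes free signalling through silence. We use it only to bound $H(X_e\mid\omega)$ by the expected number of bits on $e$. DQuFTA satisfies it after adding one continuation bit per link and stopping test.

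The *cost* of a protocol is its expected total number of bits, maximized over inputs and divided by $nN$. Let $h(\mathcal G)$ be the infimum of this cost for the given $n$ and $K$.

**The Tree Benchmark.** Each node $v\neq o$ sends its subtree sum using $\lceil\log(2K|T_v|+1)\rceil$ bits per coordinate. The root then broadcasts $q$ along an out-tree. For the best $T$, the cost lies between $\tau(\mathcal G)/2$ and $3\tau(\mathcal G)$, where
$$\tau(\mathcal G)=Q+\Phi(\mathcal G)/N .$$
Using different trees for different coordinates does not lower this cost.

## 4 Coded Aggregation over Recursive Lanes

A *lane* is a digraph with a left end $a$ and a right end $b$. Its other nodes are *interior*, and outside links attach only to its ends. Set
$$\theta_j=2^{Q2^j},\qquad m_j=8\theta_j,\qquad w_j=2^{j+3}Q+4 .$$

The lane $\mathcal L_0$ consists of $a$, $b$ and the two links between them. For $j\ge1$, write $m=m_j$. The lane $\mathcal L_j$ has *hubs* $u_1,\dots,u_m$, *repeaters* $z_1,\dots,z_m$, and *junctions* $p_0=a,p_1,\dots,p_m=b$. They are joined by:

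- a copy $A_i$ of $\mathcal L_{j-1}$ with left end $u_i$ and right end $u_{i+1}$, for $1\le i<m$;
- a copy $B_i$ of $\mathcal L_{j-1}$ with left end $u_i$ and right end $z_i$, for $1\le i\le m$;
- links $p_{i-1}\to u_i$, $\;p_i\to u_i$, $\;z_i\to p_{i-1}$ and $z_i\to p_i$, for $1\le i\le m$;
- links $u_1\to a$ and $u_m\to b$.

These digraphs are strongly connected. Their degrees are bounded because the ends are new nodes at each level.

Shift all inputs by $K$, so that they lie in $[0,2^Q)$. The lane $\mathcal L_j$ provides two pipelined services. The *forward service* carries arbitrary $w_j$-bit words from $a$ to $b$. The *backward service* takes an integer $g$ at $b$ and delivers to $a$ the sum of $g$ and one coordinate of all interior inputs. On $\mathcal L_0$, both are direct transmissions.

**Algorithm 1: Operation of $\mathcal L_j$ for $j\ge1$**

Let $d=w_{j-1}-2$, so that $w_j=2d$.

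1. **Split the forward word.** Node $a$ divides it into two $d$-bit halves. The first travels through $u_1,A_1,\dots,A_{m-1},u_m$ to $b$. The second moves from junction to junction by step 4.
2. **Split the backward integer.** Node $b$ writes $g=2^d\,\mathrm{hi}_m+\mathrm{lo}_{m+1}$ with $0\le\mathrm{lo}_{m+1}<2^d$. It sends $\mathrm{lo}_{m+1}$ to $u_m$.
3. **Add into the low digit.** *Cell* $i$ consists of $u_i$, $z_i$, the interior of $B_i$ and, if $i<m$, also $p_i$ and the interior of $A_i$. Let $s_i$ be its input sum. Node $z_i$ sends its input backward through $B_i$. If $i<m$, then $p_i$ sends its input to $u_i$, and $u_{i+1}$ sends $\mathrm{lo}_{i+1}$ backward through $A_i$. Hub $u_i$ can now compute
$$\mathrm{lo}_{i+1}+s_i=2^d\kappa_i+\mathrm{lo}_i,\qquad 0\le \mathrm{lo}_i<2^d .$$
4. **Exchange by coding.** Junction $p_{i-1}$ sends its current forward half-word $\alpha$ to $u_i$, and $p_i$ sends $\mathrm{hi}_i$. The hub sends $(\alpha\oplus\mathrm{hi}_i,\kappa_i)$ forward through $B_i$, and $z_i$ copies it to both junctions. Then $p_i$ recovers $\alpha$, while $p_{i-1}$ recovers $\mathrm{hi}_i$ and sets $\mathrm{hi}_{i-1}=\mathrm{hi}_i+\kappa_i$.
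5. **Output.** Hub $u_1$ sends $\mathrm{lo}_1$ to $a$, which forms $2^d\,\mathrm{hi}_0+\mathrm{lo}_1$.

**Intuition behind Algorithm 1.** Two parallel lanes double the forward width. They do not directly double the backward width, because each lane adds its own interior sum to the digit it carries. Step 4 sends the high digit in the forward direction of $B_i$, superposed on bits that were travelling there anyway. Both widths then nearly double at each level, with no extra traffic inside the smaller lanes. A tree pays separately at every level.

**Comparison with the Literature.** Step 4 uses the two-way relay of network coding (Ahlswede et al., 2000; Wu et al., 2005). Braverman et al. (2017) amplify coding gaps by recursive substitution for multiple unicast. In our problem there is only one sum, every relay contributes an input, and every side link is also available to the tree. The two digit streams and the carry bit address these constraints.

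## 5 Communication Analysis

**Theorem 1 (Lower bound on every digraph).** *Under Assumptions 1–3, for all $\mathcal G$, $n$ and $K$, the optimal cost $h=h(\mathcal G)$ satisfies $Q/9\le h\le3\tau(\mathcal G)$ and*
$$\tau(\mathcal G)=\mathcal O\Big(h\log\Big(2+\frac{\log N}{h}\Big)\Big). \tag{2}$$
*In particular, every such protocol needs*
$$\Omega\Big(\frac{n\,(NQ+\Phi(\mathcal G))}{\log(2+(\log N)/Q)}\Big)$$
*expected bits on some input.*

**Theorem 2 (The factor is attained).** *For every $N\ge2$ and $K\ge1$, there is a strongly connected $N$-node digraph $\mathcal G$ of bounded degree with the following properties.*

(a) **(Coded protocol)** *For every $n\ge N^2$, a deterministic protocol with a fixed schedule computes (1) at cost $\mathcal O(Q)$.*

(b) **(Every tree)** $\tau(\mathcal G)=\Omega\big(Q\log(2+(\log N)/Q)\big)$.

Consequently, for $n\ge N^2$, the maximum over strongly connected $N$-node digraphs satisfies
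$$\max_{\mathcal G}\frac{\tau(\mathcal G)}{h(\mathcal G)}=\Theta\Big(\log\Big(2+\frac{\log N}{Q}\Big)\Big).$$
The proofs are in Appendices A and B.

**Novelty of the Analysis.** A standard cut-and-paste argument shows that, of any two disjoint large sets, one must send many bits. The difficulty is to turn these inequalities into a directed tree. For multicast in digraphs, coding advantages correspond to integrality gaps of directed Steiner problems, and these can be large (Agarwal & Charikar, 2004). Our inequalities cover all large sets. Lemmas 3 and 4 exploit this to lose only a constant at each scale. The remaining loss is the number of scales, and Theorem 2 shows that it cannot be removed.

**Comparison of Guarantees.** Su & El Gamal (2009) and Yang et al. (2016) study averaging of Gaussian sources with distortion. Zhou & Sun (2026) study all-reduce throughput under link capacities. Braverman et al. (2024) prove a logarithmic memory bound for majority with a constant number of streaming passes. Their model resembles a directed ring and permits errors. Theorem 1 requires zero error, but it covers every digraph and any number of rounds.

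## 6 Results for the Topologies of Q-pFedMe

**Corollary 1.** *Under Assumptions 1–3, the optimal number of bits for one call is:*

(a) *$\Theta(nN(Q+\log N))$ on the directed ring;*

(b) *$\Theta(nNQ)$ on the directed exponential graph, with links $i\to i+2^k \pmod N$ for $2^k<N$;*

(c) *$\Theta(nNQ)$ on every digraph when $Q\ge\log N$.*

*Proof.* (a) Here $\Phi=\log N!\ge\frac N2\log N$. By (2), $x=(\log N)/h$ satisfies $x=\mathcal O(\log(2+x))$, so $x=\mathcal O(1)$. Combine this with $Q/9\le h\le3\tau$.

(b) For $1\le u<N$, let node $-u$ use the link of length $2^k$, where $2^k$ is the largest power of two dividing $u$. Its subtree has at most $2^k$ nodes. Hence $\Phi\le\sum_{k\ge0}(k+1)N2^{-k}=4N$.

(c) Always $\Phi\le N\log N$. □

For a fixed network and dynamic range, the optimal dependence on $\Delta$ is thus $\Theta(\log(1/\Delta))$. The reported Q-pFedMe experiments have $Q\ge15$ and $N\le100$, so they fall in case (c). Unbounded gains over trees require $Q=o(\log N)$.

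## 7 Conclusion

**Conclusion.** The graph parameter $\Phi$ determines the zero-error cost of quantized averaging within a factor $\mathcal O(\log\log N)$ on every strongly connected digraph. At constant precision and in high dimension, coding can gain exactly this order over trees.

**Limitations.** The lower bound concerns one call with worst-case inputs. It does not exclude savings from allowing errors or from correlations between learning rounds. The upper bounds use knowledge of the topology, whereas DQuFTA needs only a diameter bound. The separating digraphs are asymptotic constructions and are not proposed as practical networks.

## References

A. Agarwal and M. Charikar. On the advantage of network coding for improving network throughput. *IEEE Information Theory Workshop*, 2004.

R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung. Network information flow. *IEEE Transactions on Information Theory*, 2000.

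Anonymous. Decentralized personalized federated learning with compressed messages via finite-time quantized coordination. Submitted to *ICLR*, 2027.

M. Braverman, S. Garg, and A. Schvartzman. Coding in undirected graphs is either very helpful or not helpful at all. *ITCS*, 2017.

M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283, 2024.

A. Chattopadhyay, J. Radhakrishnan, and A. Rudra. Topology matters in communication. *FOCS*, 2014.

J. Edmonds. Optimum branchings. *Journal of Research of the National Bureau of Standards*, 1967.

D. R. Fulkerson. Packing rooted directed cuts in a weighted directed graph. *Mathematical Programming*, 1974.

S. Guha, A. Meyerson, and K. Munagala. A constant factor approximation for the single sink edge installation problem. *STOC*, 2001.

H. Kowshik and P. R. Kumar. Optimal function computation in directed and undirected graphs. arXiv:1105.0240, 2011.

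H.-I. Su and A. El Gamal. Distributed lossy averaging. arXiv:0901.4134, 2009.

Y. Wu, P. A. Chou, and S.-Y. Kung. Information exchange in wireless networks with network coding and physical-layer broadcast. *CISS*, 2005.

Y. Yang, P. Grover, and S. Kar. Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling. arXiv:1601.06224, 2016.

Y. Zhou and H. Sun. On the computation rate of all-reduce. arXiv:2602.22482, 2026.

## A Proof of Theorem 1

The tree benchmark gives $h(\mathcal G)\le3\tau(\mathcal G)$. For the other bounds, fix any admissible protocol and let $h$ denote its cost. The bounds then pass to the infimum. There are finitely many inputs, so for almost every $\omega$ the protocol is correct on all of them.

### A.1 Information inequalities

**Lemma 1.** $h\ge Q/9$.

*Proof.* Give $\lceil N/2\rceil$ nodes a common vector, uniform on $\{-K,-K+2,\dots,K\}^n$, and give the others zero. Distinct values of a coordinate produce averages at least one apart, so (1) determines the common vector. The incoming records of each zero node therefore have entropy at least $n\log(K+1)\ge nQ/3$ given $\omega$. There are at least $N/3$ such nodes, and their incoming links are disjoint. □

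From now on we use a different input distribution. Independently in each coordinate, assign $\lfloor N/2\rfloor$ values $+1$, equally many values $-1$, and one zero if $N$ is odd, in uniformly random order. Put
$$c_e=H(X_e\mid\omega)/n,\qquad c(\partial U)=\sum_{e\in\partial U}c_e .$$
Then $\sum_ec_e\le Nh$.

**Lemma 2.** *If $U_1$ and $U_2$ are disjoint and each has at least $M$ nodes, then $c(\partial U_1)+c(\partial U_2)\ge\frac16\log M$.*

*Proof.* Let $W=\mathcal V\setminus(U_1\cup U_2)$ and $S=\sum_{v\in U_1}y_v$. Fix $\omega$. Suppose that inputs $y,y'$ in the support agree on $W$ and give the same records on $\partial U_1\cup\partial U_2$. Then $W$ receives, and hence sends, the same messages in both runs. All links between the three sets thus have the same records.

Take $y$ on one of $U_1,U_2$, take $y'$ on the other, and keep the common input on $W$. By induction on the steps, each set behaves as in the run from which its input was taken. Both of these hybrid inputs therefore produce output zero. Their totals are $\pm(S(y)-S(y'))$. A negative coordinate would force a negative output, so $S(y)=S(y')$.

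Hence $\omega$, $y_W$ and the records on the two cuts determine $S$. This gives
$$n\big(c(\partial U_1)+c(\partial U_2)\big)\ge H(S\mid y_W).$$

The right side is a sum over coordinates, so consider one of them. Match $M$ nodes of $U_1$ with $M$ nodes of $U_2$. Let $D$ count the pairs holding $\{+1,-1\}$. Each pair does so with probability $2\lfloor N/2\rfloor^2/(N(N-1))\ge1/3$.

Reveal everything except the orientations of these $D$ pairs. The orientations are independent fair signs. No value of their sum has probability above $(D+1)^{-1/2}$. By concavity, the remaining entropy is at least
$$\tfrac12\,\mathbb E\log(D+1)\ge\frac{\mathbb E D}{2M}\log(M+1)\ge\tfrac16\log M. \qquad\square$$

### A.2 A small directed tree at one scale

Fix a power of two $M\ge2$, and put $Y=12Nh/\log M$. Call a set of at least $M$ nodes *deficient* if $c(\partial U)<\frac1{12}\log M$, and *charged* otherwise. Lemma 2 and $\sum_e c_e\le Nh$ give two facts:

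- **(F1)** Any two deficient sets intersect.
- **(F2)** A family of charged sets with pairwise disjoint cuts has at most $Y$ members.

**Lemma 3.** *There is a set $Z^*$ that every node can reach within $4M^3$ steps, with*
$$|Z^*|\le N/M^4+2+4Y/M^3 .$$

*Proof.* Let $\rho\ge2M$, and consider $P\ge2$ pairwise disjoint out-balls $\mathcal B(v,\rho)$. Each is a proper subset of $\mathcal V$. By strong connectivity, each set $\mathcal B(v,t)$ with $M\le t<\rho$ has at least $M$ nodes. These sets have disjoint cuts, because a link leaving $\mathcal B(v,t)$ starts at distance exactly $t$ from $v$. By (F1), at most one of the $P$ balls contains a deficient set. Thus (F2) gives $(P-1)\rho/2\le Y$, or
$$P\le1+2Y/\rho. \tag{3}$$
This also holds for $P\le1$.

Given a set $Z$, choose a maximal collection of disjoint pairs in $Z$ whose $\rho$-balls intersect. Replace each pair by a node of that intersection. Every old member reaches the new set within $\rho$ steps. The unpaired members have disjoint balls, so (3) bounds their number. Performing this operation twice leaves at most $|Z|/4+1+2Y/\rho$ nodes.

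Start from $\mathcal V$ and perform it twice at each radius $\rho_i=2^iM$, for $i=1,\dots,2\log M$. By induction, the size after radius $\rho_i$ is at most
$$N4^{-i}+2+4Y/\rho_i .$$
The last radius is $M^3$, and the total distance travelled is at most $2\sum_i\rho_i\le4M^3$. □

**Lemma 4.** *Every nonempty $Z\subseteq\mathcal V$ is contained in an in-tree of $\mathcal G$ with at most*
$$21Y+5N/M+5M^3(|Z|+2)$$
*links.*

*Proof.* We use the arborescence method of Edmonds (1967) and Fulkerson (1974), with some free arcs added. For each $v\notin Z^*$, create a *jump* from $v$ to a node of $Z^*$ at distance at most $4M^3$. Let $\mathcal D$ be the digraph on $\mathcal V$ formed by the jumps.

While $\mathcal D$ is not strongly connected, choose a strongly connected component $U$ that no arc of $\mathcal D$ leaves. Record $U$, and add all links of $\partial U$ to $\mathcal D$. Each iteration adds a new link, so the process ends. The recorded sets have three properties.

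- They are distinct, and their cuts are disjoint, since no previously added link leaves a newly recorded set.
- Any two are nested or disjoint, since a recorded set stays strongly connected in $\mathcal D$.
- Each meets $Z^*$, since no jump leaves it.

The recorded sets containing a given node form a chain. Hence at most $M|Z^*|$ recorded sets have fewer than $M$ nodes. By (F1), the deficient recorded sets also form a chain. Choose $o$ in the smallest of them, or arbitrarily if there are none. By (F2), at most $Y+M|Z^*|$ recorded sets avoid $o$.

We next build a spanning in-tree of $\mathcal D$ rooted at $o$. Contract the maximal recorded sets and choose an in-tree toward the class of $o$. Expand each contracted set recursively in the same way. As its internal root, use $o$ if it contains $o$, and otherwise the tail of its chosen outgoing arc. This is possible because each recorded set induces a strongly connected subgraph of $\mathcal D$.

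The resulting tree leaves each recorded set that avoids $o$ exactly once, and it leaves no other recorded set. Every non-jump arc of $\mathcal D$ leaves some recorded set. The tree therefore has at most $Y+M|Z^*|$ non-jump arcs.

From each node of $Z\cup Z^*$ other than $o$, follow the tree to the next node of $Z\cup Z^*\cup\{o\}$. Each such path has at most one jump, because jumps end in $Z^*$. Replace these jumps by paths in $\mathcal G$. We obtain a subgraph in which all of $Z$ reaches $o$, with at most
$$Y+M|Z^*|+4M^3(|Z|+|Z^*|)\le Y+5M^3(|Z|+|Z^*|)$$
links. Take an in-tree inside it and apply Lemma 3. □

### A.3 Completing the proof of Theorem 1

The next lemma is a standard property of concave-cost flows.

**Lemma 5.** *If a flow $f\ge0$ has net outflow one at every node other than $o$, then $\Phi(\mathcal G)\le\sum_e\log(1+f_e)$.*

*Proof.* Cancel directed cycles, which does not increase the sum. Let each $v\ne o$ independently choose an outgoing link with probability proportional to its flow. The chosen links form a spanning in-tree. Induction in topological order shows that $\mathbb E|T_v|$ equals the outflow of $v$. The expected load of $e$, taken as zero when $e$ is not chosen, is therefore $f_e$. Apply Jensen's inequality. □

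We construct a flow by gathering mass in stages, as in buy-at-bulk network design (Guha et al., 2001). Initially each node holds one unit. A stage uses a threshold $\Lambda$ and an in-tree containing all current holders. Working from the leaves, each non-root node passes all its mass to its parent if that mass is below $\Lambda$, and otherwise keeps it.

In one stage each link carries at most $\Lambda-1$ units, and at most $N/\Lambda+1$ holders remain. If $\Lambda>N$, all mass ends at the root. Since $\log(1+x)$ is subadditive, the stage adds at most $\log\Lambda$ per tree link to the sum in Lemma 5.

Put $M_0=2^{\lceil h\rceil}$ and $M_{j+1}=M_j^2$. First use any spanning in-tree with threshold $M_0^4$. This adds at most $4N\lceil h\rceil$.

Then, for $j=0,1,\dots$ while $M_j^4\le N$, apply Lemma 4 to the current holders $Z$ with $M=M_j$. Use threshold $M_{j+1}^4=M_j^8$. Since $|Z|+2\le4N/M_j^4$, this stage adds at most
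$$8\log M_j\Big(\frac{252\,Nh}{\log M_j}+\frac{25N}{M_j}\Big)\le2016\,Nh+100N .$$

There are at most $\log(2+(\log N)/h)$ such stages, and the final threshold exceeds $N$. Lemma 1 gives $h\ge Q/9\ge2/9$, so Lemma 5 yields (2). Substituting $h\ge Q/9$ inside the logarithm gives the last assertion of the theorem. □

## B Proof of Theorem 2

### B.1 Additional notations

Let $N_j$ be the number of nodes of $\mathcal L_j$. For $J\ge1$, let $k_j$ count the level-$j$ lanes in the construction of $\mathcal L_J$. Thus $k_J=1$ and $k_{j-1}=(2m_j-1)k_j$. Each level-$j$ lane introduces $3m_j-1$ interior nodes, so
$$k_0\le N_J=2+\sum_{j=1}^J(3m_j-1)k_j\le4k_0. \tag{4}$$

It follows that $N_j\le4\prod_{i=1}^j2m_i$, and hence $\log N_j\le2+4j+Q(2^{j+1}-2)$. Since $Q\ge2$, for every $j\ge0$ we have
$$Q+1+\log N_j\le2^{j+3}Q=w_j-4. \tag{5}$$

### B.2 Correctness and cost of Algorithm 1

**Lemma 6.** *There is a delay $\lambda_j\le(m_1\cdots m_j)^2$ such that, for any start step $t_0\ge0$, the lane $\mathcal L_j$ can run both services on a fixed schedule as follows.*

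(a) *Any $w_j$-bit word handed to $a$ at step $t$ is known to $b$ at step $t+\lambda_j$.*

(b) *Let $\Sigma_k$ be coordinate $k$ of the interior sum. Suppose that, for $1\le k\le n$, node $b$ is handed $g_k\ge0$ at step $t_0+k$, with $g_k+\Sigma_k<2^{w_j}$. Then $a$ knows $g_k+\Sigma_k$ at step $t_0+k+\lambda_j$.*

*Each link introduced at level $i$ carries at most $w_i$ bits per step.*

*Proof.* For $j=0$, take $\lambda_0=1$. Let $j\ge1$, $m=m_j$ and $\lambda=\lambda_{j-1}$.

*Values.* The cells partition the interior, and each has at most $2N_{j-1}$ nodes. By (5), $s_i<2^d$. Hence $\mathrm{lo}_{i+1}+s_i<2^{d+1}<2^{w_{j-1}}$. The backward calls to $A_i$ and $B_i$ are therefore valid, and $\kappa_i\in\{0,1\}$. Downward induction on $i$ gives
$$2^d\,\mathrm{hi}_{i-1}+\mathrm{lo}_i=g_k+\sum_{r\ge i}s_r<2^{2d}.$$
Thus every high digit fits in $d$ bits, and the output in step 5 is correct.

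The forward words on $A_i$ and $B_i$ have $d$ and $d+1$ bits, both below $w_{j-1}$. Since $Q\le d$, every new link carries at most $2d=w_j$ bits per step.

*Schedule.* In every step, each junction sends one $d$-bit word to each adjacent hub for step 4 of the algorithm, using zero when no word is due. It stores what it sent. The hub combines the two words that have just arrived. Each junction can then decode its neighbor's word $\lambda+2$ steps after it was sent, whatever the contents. In particular, neither stream waits for the other.

Let hub $u_i$ process coordinate $k$ at step
$$t_i=t_0+k+(m-i+1)(\lambda+2).$$
Start the backward calls to $B_i$ and, if $i<m$, to $A_i$ at step $t_i-\lambda$. For $i<m$, the digit $\mathrm{lo}_{i+1}$ is ready by then, since $t_{i+1}=t_i-\lambda-2$. Junction $p_i$ learns $\mathrm{hi}_i$ at step $t_{i+1}+\lambda+1=t_i-1$, which is also in time. For $i=m$, node $b$ has both digits from step $t_0+k$.

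Both services finish within $\lambda_j=(m+1)(\lambda+2)\le m^2\lambda$ steps. □

By (4) and $k_{j-1}\le4^{1-j}k_0$, the number of bits sent per step in $\mathcal L_J$ is at most
$$2k_0w_0+\sum_{j=1}^J(4m_j+2)k_jw_j\le2k_0w_0+3\sum_{j=1}^Jk_{j-1}w_j=\mathcal O(N_JQ). \tag{6}$$

### B.3 The cost of every tree

**Lemma 7.** *Suppose that a digraph contains $\mathcal L_J$, with outside links only at its ends. In every spanning in-tree, the links of this lane contribute at least $JN_JQ/64$ to $\sum_{v\neq o}\log(1+|T_v|)$.*

*Proof.* Let $\ell_j$ be the length of a shortest path inside $\mathcal L_j$ between its ends, in either direction. Such a path visits all hubs, and it traverses a level-$(j-1)$ lane between consecutive hubs. Hence $\ell_0=1$ and $\ell_j\ge(m_j-1)\ell_{j-1}$. Since $\sum_i1/m_i\le1/2$,
$$k_j\ell_j\ge k_0\,2^{-j}\prod_{i=1}^j(1-1/m_i)\ge k_0\,2^{-j-1}. \tag{7}$$

Fix a level-$j$ lane with $j\ge1$. Call its hub $u_i$ *regular* if $1<i<m_j$ and the root lies outside
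$$A_{i-1}\cup A_i\cup B_i\cup\{p_{i-1},p_i\}.$$
The root excludes at most three indices, and they are consecutive. So at most five hubs are not regular, and the regular hubs form at most two runs.

The tree path from a regular hub $u_i$ traverses one of $A_{i-1}$, $A_i$, $B_i$ from end to end. The next hub of this lane on that path is $u_{i-1}$ or $u_{i+1}$, and we say that $u_i$ points left or right accordingly. Two neighboring hubs cannot point at each other, since a tree has no cycle. It follows that different regular hubs traverse different lanes. It also follows that each run consists of left-pointing hubs followed by right-pointing hubs.

In each of these two groups, the $r$-th hub along the direction of travel has at least $r$ nodes in its subtree. Thus each run has at most $2\theta_j$ hubs whose subtree is smaller than $\theta_j$. At least
$$m_j-5-4\theta_j\ge m_j/4$$
regular hubs remain. Each of them gives $\ell_{j-1}$ links of load at least $\theta_j$, and all these links are distinct.

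Let $W_j$ count the tree links in $\mathcal L_J$ with load at least $\theta_j$. The level-$j$ lanes share no links, so (7) gives
$$W_j\ge k_jm_j\ell_{j-1}/4\ge k_{j-1}\ell_{j-1}/8\ge k_0\,2^{-j}/8 .$$

A link of load at least $\theta_r$ contributes at least $Q2^r\ge\sum_{j=1}^rQ2^{j-1}$. The total contribution is therefore at least
$$\sum_{j=1}^JW_j\,Q2^{j-1}\ge Jk_0Q/16\ge JN_JQ/64. \qquad\square$$

### B.4 Completing the proof of Theorem 2

Suppose first that $N\ge N_1$, and let $J$ be the largest index with $N_J\le N$. Take $\lfloor N/N_J\rfloor$ copies of $\mathcal L_J$, which together contain at least $N/2$ nodes. Join their left ends and all remaining nodes by a balanced binary tree with links in both directions. The resulting digraph is strongly connected and has bounded degree.

For part (b), Lemma 7 gives $\Phi\ge JNQ/128$. By (5), $\log N<\log N_{J+1}\le2^{J+4}Q$. Hence $\log(2+(\log N)/Q)\le J+5\le6J$, which proves the claim.

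For part (a), run Algorithm 1 in each copy. At the top level, use zero forward words and let $g_k$ be coordinate $k$ of the right end's input. By (5), the hypothesis of Lemma 6(b) holds. Each left end adds its own input and so learns the sum of its copy. Since $\lambda_J\le N^2\le n$, this takes $\mathcal O(n)$ steps. By (6), it uses $\mathcal O(nNQ)$ bits in total.

Next, add the results along the binary tree. At depth $r$ there are at most $2^r\le N$ partial sums, and they cover disjoint sets of inputs. By concavity, the logarithms of the sizes of these sets total at most $2^r\log(eN/2^r)$. Summing over $r$ gives $\mathcal O(N)$, so this phase also uses $\mathcal O(nNQ)$ bits. Finally, the root removes the shift by $K$, computes (1), and broadcasts it with $n(N-1)Q$ bits.

If $N<N_1$, use the binary tree alone. The preceding paragraph proves (a). Part (b) holds because $\tau\ge Q$ and, by (5), $(\log N)/Q\le16$. □
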